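\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\longthmtitle}[1]{\mbox{}\emph{(#1):}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\usepackage[hidelinks]{hyperref}

\begin{document}

\title{\LARGE \bf Complex Barrier Gains for Linear Systems with\\ Unobservable Oscillations: A Sharp Damping Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which unobservable modes of a linear system can be cancelled by the gains of a barrier condition, so that a safety filter need not estimate them. High-order control barrier functions with linear gains cancel only real modes. We allow complex gains, subject to stability and to safety under every nominal input, and answer the question for one affine constraint and unconstrained inputs. For relative degree $r$ and $k<r$ relevant stable modes, cancellation is possible exactly when the all-pole impulse response of these modes has a positive $(r-k)$-fold integral. One spare gain suffices for any number of modes with damping ratio at least $1/\sqrt2$. For $N$ complex pairs with damping ratio at least $\zeta<1/\sqrt2$, the worst case requires $c(\zeta)N+O_\zeta(1)$ spare gains, where $c(\zeta)>0$ is given by a variational formula. The same threshold governs filter memory for a chain of $N$ identical unmeasured followers. At or above it, a static filter suffices. Below it, every continuously differentiable safety filter with an exponentially stable boundary equilibrium needs a number of states linear in $N$.
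\end{abstract}

\section{Introduction}

A safety filter modifies a nominal input just enough to satisfy a barrier inequality \cite{Ames:17}. For constraints of relative degree $r$, exponential and high-order control barrier functions (HOCBFs) build this inequality from $r$ first-order conditions, each with its own gain \cite{Nguyen:16,Xiao:19}. Mousavi, Mestres, and Ames \cite{MMA:26} recently observed that these gains can do the work of an observer: a gain matched to an unobservable mode removes that mode from the inequality. Since the gains are real, only real modes can be removed. Unmeasured dynamics, however, are often oscillatory, as with a suspended load or a string of following vehicles. This leads to the question studied here: can a barrier inequality cancel unobservable oscillations and still guarantee safety, and how many gains does this take?

Most output-feedback barrier methods estimate the state and then account for the estimation error \cite{Wang:22,Agrawal:23,Menner:26}. Certificates based on reduced measurements have also been related to functional detectability \cite{Mootz:26}. The closest work is \cite{MMA:26}, which collects the unobservable modes affecting a constraint into a polynomial $\mu$. It shows that linear HOCBF gains can cancel all of them if and only if $\mu$ has only real negative roots and degree at most $r$. In that design, every complex root of $\mu$ is an unavoidable pole of the observer error.

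With complex gains, safety becomes a matter of external positivity, that is, nonnegativity of an impulse response \cite{Farina:00}. Exact conditions are known in low order \cite{Lin:97}, and there are many sufficient tests in higher order \cite{Zemanian:59,Liu:11,Grussler:21,Drummond:23,TDJ:23}. The elementary construction pairs each complex pair with its own real pole. The tests in \cite{TDJ:23}, based on logarithmic complete monotonicity, fail when the real poles are fixed and a complex pair is repeated often enough, however well damped it is. Taghavian \cite{Taghavian:25} studies how many free poles are needed for positivity when the \emph{zeros} are prescribed. Unobservability prescribes \emph{poles} instead. To our knowledge, the number of free poles needed in that case has not been determined.

We make three contributions for linear systems with one affine constraint and unconstrained inputs. First, we characterize exactly when a stable barrier inequality can cancel $\mu$, and show that the $r-\deg(\mu)$ spare gains can be taken real and equal. Second, we determine the worst-case number of spare gains. It is one for any number of complex pairs with damping ratio at least $1/\sqrt2$, and $c(\zeta)N+O_\zeta(1)$ for $N$ pairs with damping ratio at least $\zeta<1/\sqrt2$. The first case rests on a fact of independent interest: a stable minimum-phase system with positive static gain and nonincreasing Bode magnitude has a positive step response. Third, for single-input plants with a repeated pair below the threshold, we bound from below the order of every continuously differentiable safety filter with an exponentially stable boundary equilibrium. For a chain of $N$ identical followers, the least order jumps from zero to $\Theta(N)$ at the threshold.

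\section{Problem Formulation}
\label{sec:problem}

This section introduces barrier conditions with complex gains and states the design problem.

\emph{Notation:}
The imaginary unit is $\ii$, and $*$ denotes convolution on $[0,\infty)$. All polynomials have real coefficients. For a nonconstant monic $p$, let $g[p]$ be the impulse response of $1/p(s)$, so that $g[pq]=g[p]*g[q]$. The relations $g>0$ and $g\geq0$ refer to all $t>0$. The damping ratio of a root $s\neq0$ is $-\re(s)/|s|$. Roots are counted with multiplicity, and
\[
Q_\lambda(s):=(s+\lambda)(s+\bar\lambda).
\]

\subsection{Barrier Conditions with Complex Gains}

We work with the plant
\begin{equation}
\dot x=Ax+Bu,\qquad y=Cx,
\label{eq:system}
\end{equation}
with state $x\in\mathbb R^n$, measured output $y$, and unconstrained piecewise continuous input $u$. The constraint is $h(x):=f^\top x+d\geq0$. It has relative degree $r$, and $D:=f^\top A^{r-1}B\neq0$. The value of $h$ and its first $r-1$ derivatives form the vector
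\[
\xi(x):=(h(x),f^\top Ax,\ldots,f^\top A^{r-1}x),
\]
and $\xi$ maps $\mathbb R^n$ onto $\mathbb R^r$.

A monic polynomial $\phi$ of degree $r$ defines the barrier condition
\begin{equation}
v:=\phi\!\left(\tfrac{d}{dt}\right)h=z+Du+d\phi(0)\geq0,
\label{eq:barrier}
\end{equation}
where $z:=f^\top\phi(A)x$. The safety filter projects a nominal input onto the half-space \eqref{eq:barrier}. The \emph{gains} are the numbers $\alpha_l$ in $\phi(s)=\prod_l(s+\alpha_l)$. Real positive gains give the HOCBF condition.

The filter passes any nominal input that satisfies \eqref{eq:barrier}. Since $D\neq0$, every piecewise continuous slack $v\geq0$ can therefore occur. This motivates the following minimal requirement.

\begin{definition}\longthmtitle{Valid polynomial}
A monic Hurwitz polynomial $\phi$ of degree $r$ is \emph{valid} if there is an initial state from which every input satisfying \eqref{eq:barrier} keeps $h\geq0$ for all $t\geq0$.
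\end{definition}

\subsection{Observability Preliminaries}

Let $\mathcal U(C)$ be the unobservable subspace of \eqref{eq:system}. Because it is $A$-invariant, the polynomials $p$ for which $f^\top p(A)$ vanishes on $\mathcal U(C)$ form an ideal. Its monic generator $\mu$ is the \emph{relevant unobservable polynomial} of \cite{MMA:26}. It divides the characteristic polynomial of $A$ restricted to $\mathcal U(C)$. Set $k:=\deg(\mu)$.

The functional $z$ is functionally observable if and only if $\mu\mid\phi$. In that case it has a functional observer with freely assignable error poles, and a filter tightened by an error bound enforces \eqref{eq:barrier} \cite[Secs.~II--III]{MMA:26}. If also $\ker(C)=\mathcal U(C)$, then $z=Ey$ for a constant row $E$, and neither an observer nor an error bound is needed.

\begin{definition}\longthmtitle{Barrier observability}
The constraint $h$ is \emph{barrier-observable} if some valid $\phi$ satisfies $\mu\mid\phi$.
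\end{definition}

Restricting this definition to real gains gives HOCBF observability in the sense of \cite{MMA:26}. HOCBF detectability is equivalent to $\mu$ being Hurwitz \cite[Cor.~6]{MMA:26}.

\subsection{Mode-Cancellation Problem}

The condition $\mu\mid\phi$ fixes $k$ gains. We call the other $r-k$ gains \emph{spare}.

\begin{problem}
Characterize barrier observability in terms of $\mu$ and $r$. Determine how many spare gains are needed as a function of the number and damping of the unobservable modes, and whether a nonlinear or dynamic filter can avoid this cost.
\end{problem}

\section{Safe Filtering with Complex Gains}
\label{sec:filtering}

This section replaces the HOCBF recursion, which is unavailable for complex gains, by an impulse-response condition.

Let $w_x$ solve $\phi(d/dt)w=0$ with initial data $\xi(x)$. Along any trajectory starting at $x$,
\begin{equation}
h=w_x+g[\phi]*v.
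\label{eq:convolution}
\end{equation}
Define the admissible set
\[
\mathcal C_\phi:=\{x:w_x(t)\geq0\text{ for all }t\geq0\}.
\]
It is closed, convex, and contained in $\{h\geq0\}$. The next result applies the standard characterization of external positivity \cite{Farina:00} to \eqref{eq:convolution}.

\begin{proposition}\longthmtitle{Validity and forward invariance}
\label{prop:valid}
A monic Hurwitz polynomial $\phi$ of degree $r$ is valid if and only if $g[\phi]\geq0$. In that case, $\mathcal C_\phi$ is exactly the set of states from which \eqref{eq:barrier} guarantees safety. It is forward invariant under \eqref{eq:barrier}, has nonempty interior, and contains every state with $\xi(x)=(h_0,0,\ldots,0)$ and $h_0\geq0$.
\end{proposition}

\begin{proof}
Write $g=g[\phi]$. Suppose $g<0$ on an interval $[t_1,t_2]$ with $t_1<t_2$. Take $v=M$ on $[0,t_2-t_1]$ and $v=0$ afterward. Then $h(t_2)=w_x(t_2)+M\int_{t_1}^{t_2}g$, which is negative for large $M$, whatever $x$ is.

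Now let $g\geq0$. By \eqref{eq:convolution}, $h\geq w_x$, with equality when $v=0$. Hence, safety is guaranteed precisely from $\mathcal C_\phi$. If a trajectory from $\mathcal C_\phi$ is continued with $v=0$ after time $T$, then $w_{x(T)}(t)=h(x(T+t))\geq0$. This proves invariance.

For $\xi(x)=(h_0,0,\ldots,0)$, one has $w_x(t)=h_0(1-\phi(0)\int_0^tg)$. This is nonnegative because $\int_0^\infty g=1/\phi(0)$. In particular, $\mathcal C_\phi$ is nonempty and $\phi$ is valid. Finally, the convex cone of nonnegative solutions of $\phi(d/dt)w=0$ contains all forward shifts of $g$. Their span contains the basis $g,\dot g,\ldots,g^{(r-1)}$, so the cone has nonempty interior. Since $\xi$ is onto, so does $\mathcal C_\phi$.
\end{proof}

As with HOCBFs, the guarantee requires the true initial state to be admissible. For real gains, $\mathcal C_\phi$ contains the HOCBF admissible set of every gain ordering, because safety is guaranteed from each of those sets.

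Our lower bounds use a classical consequence of positivity. If a strictly proper rational function $H$ has no poles in $\re(s)>0$ and has a nonnegative impulse response, the Laplace integral gives
\begin{equation}
|H(a+\ii\omega)|\leq H(a),\qquad a>0,\ \omega\in\mathbb R.
\label{eq:ridge}
\end{equation}

\section{Gain Design for Unobservable Oscillations}
\label{sec:design}

This section characterizes barrier observability, counts the spare gains it requires, and derives an order bound for more general filters.

\subsection{Allocation of the Spare Gains}

For a monic Hurwitz $\mu$, define the \emph{positivity index} $j^\star(\mu)$ as follows. If $\mu=1$ or $g[\mu]\geq0$, set $j^\star(\mu):=0$. Otherwise, set
\[
j^\star(\mu):=\min\{j\geq1:g[s^j\mu]>0\}.
\]
Thus, $j^\star(\mu)$ counts the integrations needed to make the impulse response of $1/\mu$ positive.

\begin{lemma}\longthmtitle{Properties of the index}
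\label{lem:index}
If $\mu$ has $N$ pairs of nonreal roots, then $j^\star(\mu)\leq N$. For an integer $j\geq1$, $g[s^j\mu]>0$ if and only if $j\geq j^\star(\mu)$. Adding real negative roots to $\mu$ does not increase the index.
\end{lemma}

\begin{proof}
The convolution of a positive function with a nonzero nonnegative analytic function is positive. Since $g[s+a]=e^{-at}$ for $a\geq0$, the last two claims follow. For the first, it remains to show that $g[sQ_\lambda]>0$ when $\re(\lambda)>0$. This function equals $(1-w)/|\lambda|^2$, where $Q_\lambda(d/dt)w=0$, $w(0)=1$, and $\dot w(0)=0$. The energy $\dot w^2+|\lambda|^2w^2$ is strictly decreasing, so $|w(t)|<1$ for $t>0$.
\end{proof}

The following theorem shows that the index is the exact number of spare gains required. The reduction to equal gains parallels the use of coincident poles for prescribed zeros in \cite{Taghavian:25}.

\begin{theorem}\longthmtitle{Barrier observability}
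\label{thm:observability}
The constraint $h$ is barrier-observable if and only if $\mu$ is Hurwitz and
\begin{equation}
r\geq k+j^\star(\mu).
\label{eq:criterion}
\end{equation}
If this holds and $j:=r-k\geq1$, then
\[
\phi_\alpha(s):=(s+\alpha)^j\mu(s)
\]
is valid for all sufficiently small $\alpha>0$. Moreover, if $\mu q$ is valid and all roots of $q$ satisfy $\re(s)\leq-\alpha<0$, then $\phi_\alpha$ is valid.
\end{theorem}

\begin{proof}
A valid multiple of $\mu$ can exist only if $\mu$ is Hurwitz and $k\leq r$. If $k=r$, the only candidate is $\mu$, and Proposition~\ref{prop:valid} gives the claim. Assume $j\geq1$.

Let $\mu q$ be valid, and let $\alpha\geq0$ be such that all roots of $q$ satisfy $\re(s)\leq-\alpha$. Factoring $q$ into real linear and quadratic terms shows that $q=\sum_{l=0}^jq_l(s+\alpha)^l$ with $q_l\geq0$ and $q_j=1$. Therefore,
\[
g[\phi_\alpha]=g[\mu q]+\sum_{l=0}^{j-1}q_l\,g[(s+\alpha)^{j-l}]*g[\mu q]\geq0.
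\]
For $\alpha>0$, this proves the last claim. For $\alpha=0$, we have $q_0=q(0)>0$, so $g[s^j\mu]>0$ and \eqref{eq:criterion} follows.

Conversely, suppose $g[s^j\mu]>0$. Let $G_\alpha(t):=e^{\alpha t}g[\phi_\alpha](t)$, whose transform is $1/(s^j\mu(s-\alpha))$. For small $\alpha\geq0$, the roots of $\mu(s-\alpha)$ lie inside one fixed contour in the open left half-plane. By the residue theorem, $G_\alpha$ is a polynomial of degree $j-1$ plus a term that decays exponentially, uniformly in $\alpha$. The coefficients of the polynomial are continuous in $\alpha$, and the leading one is $1/((j-1)!\,\mu(-\alpha))>0$. Hence, there is a $T$ such that $G_\alpha(t)>0$ for all $t\geq T$ and all small $\alpha$.

On $[0,T]$, the function $G_\alpha(t)/t^{r-1}$ is jointly continuous in $(\alpha,t)$, with value $1/(r-1)!$ at $t=0$. It is positive for $\alpha=0$, and thus for small $\alpha$ by compactness. Proposition~\ref{prop:valid} completes the proof.
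\end{proof}

Thus, unequal or complex spare gains give neither more feasible cases nor a faster decay rate. The design reduces to the scalar $\alpha$, whose valid values form an interval with left endpoint zero.

\subsection{One Spare Gain for Well-Damped Modes}

Lemma~\ref{lem:index} spends one spare gain per complex pair. This subsection shows that far fewer often suffice.

For a nonzero rational $H$ without poles or zeros on the imaginary axis, define the largest slope of its Bode magnitude plot,
\[
\sigma(H):=\sup_{\omega>0}\ \omega\frac{d}{d\omega}\log|H(\ii\omega)|\ \geq0.
\]
The next proof combines passivity with the dilation multiplier familiar from Rellich--Pohozaev identities. It is motivated by the minimum energy-delay property of minimum-phase systems \cite{Oppenheim:10}.

\begin{theorem}\longthmtitle{Bode-slope condition for positivity}
\label{thm:bode}
Let $H$ be a real proper rational function with all poles and zeros in the open left half-plane and $H(0)>0$. For every integer $j\geq\sigma(H)+\frac12$, the impulse response of $H(s)/s^j$ is positive for all $t>0$. In particular, if $|H(\ii\omega)|$ is nonincreasing for $\omega\geq0$, the step response of $H$ is positive.
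\end{theorem}

\begin{proof}
Let $G:=H/s^j$ have impulse response $g$, and define
\[
Z(s):=j-\frac12-\frac{sH'(s)}{H(s)}.
\]
The poles of $Z$ are poles or zeros of $H$, so $Z$ is proper and stable. Moreover, $Z(0)=j-\frac12>0$ and
\[
\re Z(\ii\omega)=j-\frac12-\omega\frac{d}{d\omega}\log|H(\ii\omega)|\geq0.
\]
The Laplace transform of $\frac{d}{dt}(tg)-\frac12g=t\dot g+\frac12g$ is $-sG'-\frac12G=ZG$. Hence, $t\dot g+\frac12g$ is the zero-state response of $Z$ to the input $g$.

Fix $T>0$, and let $\hat g_T$ be the Fourier transform of $g$ truncated to $[0,T]$. By causality, the truncation does not change the response on $[0,T]$. Parseval's identity gives
\begin{equation}
\begin{aligned}
\frac12Tg(T)^2
&=\int_0^Tg\left(t\dot g+\tfrac12g\right)dt\\
&=\frac1{2\pi}\int_{\mathbb R}\re Z(\ii\omega)\,|\hat g_T(\omega)|^2\,d\omega.
\end{aligned}
\label{eq:energy}
\end{equation}
The last integral is strictly positive, because $\hat g_T$ is a nonzero entire function and $\re Z(\ii\omega)>0$ near $\omega=0$. Thus, $g$ has no zero in $(0,\infty)$. Since $g(t)/t^{j-1}\to H(0)/(j-1)!>0$ as $t\to\infty$, it is positive.
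\end{proof}

\begin{corollary}\longthmtitle{Damping and sector conditions}
\label{cor:sector}
Let $\mu$ be monic and Hurwitz.
\begin{enumerate}
\item If its nonreal pairs have damping ratios $\zeta_l$, then
\begin{equation}
j^\star(\mu)\leq\Bigg\lceil\frac12+\!\!\sum_{\zeta_l<1/\sqrt2}\!\!\bigg(\frac{1}{2\zeta_l\sqrt{1-\zeta_l^2}}-1\bigg)\Bigg\rceil.
\label{eq:damping-bound}
\end{equation}
In particular, $h$ is barrier-observable if $r>k$ and every $\zeta_l\geq1/\sqrt2$.
\item If $\alpha>0$ and every root of $\mu$ lies in the sector
\begin{equation}
|\im(s)|\leq-\re(s)-\alpha,
\label{eq:sector}
\end{equation}
then $g[(s+\alpha)^j\mu]>0$ for every integer $j\geq1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Bode slopes add over the factors of $1/\mu$, and a real root contributes a negative slope. Scale a pair with damping ratio $\zeta$ to unit modulus, and put $b:=2\zeta^2-1$, $\theta:=\omega^2$, and $\Delta:=1+2b\theta+\theta^2$. The pair contributes $(1-\theta^2)/\Delta-1$, which is nonpositive if $b\geq0$. If $b<0$, the identity
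\[
\Delta^2-(1-b^2)(1-\theta^2)^2=\big(2\theta+b(1+\theta^2)\big)^2
\]
bounds it by $1/\sqrt{1-b^2}-1$. Since $\sqrt{1-b^2}=2\zeta\sqrt{1-\zeta^2}$, Theorems~\ref{thm:bode} and~\ref{thm:observability} give the first claim.

For the second, real factors preserve positivity, so assume $j=1$ and that $\mu$ has no real roots. By \eqref{eq:sector}, $\mu(s-\alpha)$ is Hurwitz with all damping ratios at least $1/\sqrt2$. Hence, $e^{\alpha t}g[(s+\alpha)\mu]=g[s\mu(s-\alpha)]>0$.
\end{proof}

A single real pole therefore makes an all-pole system externally positive whenever the other poles, however many, lie in the right-angled sector \eqref{eq:sector}. Logarithmic complete monotonicity cannot give this conclusion. For $1/((s+\alpha)Q_\lambda^N)$ it requires $e^{-\alpha t}+2N\re(e^{-\lambda t})\geq0$ for all $t\geq0$ \cite[Lem.~1]{TDJ:23}, which fails for every nonreal $\lambda$ once $N$ is large.

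Algorithm~\ref{alg:design} collects the design steps for $r>k$.

\begin{algorithm}[t]
\caption{Cancellation of a Hurwitz $\mu$ with $r>k$}
\label{alg:design}
\begin{algorithmic}[1]
\State Set $j=r-k$. Verify $j\geq j^\star(\mu)$ by \eqref{eq:damping-bound}, by Lemma~\ref{lem:index}, or from the sign of $g[s^j\mu]$. If $j<j^\star(\mu)$, no valid $\phi$ cancels $\mu$.
\State If \eqref{eq:sector} holds for some $\alpha>0$, use that value. Otherwise, decrease $\alpha>0$ until $g[\phi_\alpha]\geq0$.
\State Impose \eqref{eq:barrier} with $\phi=\phi_\alpha$. Use $z=Ey$ if $\ker(C)=\mathcal U(C)$, and the observer and margin of \cite{MMA:26} otherwise.
\end{algorithmic}
\end{algorithm}

\subsection{Worst-Case Number of Spare Gains}

For $0<\zeta<1$ and $N\geq1$, let $J(N,\zeta)$ be the largest value of $j^\star(\mu)$ over monic Hurwitz $\mu$ with $N$ nonreal pairs, all of damping ratio at least $\zeta$. Let $\Lambda_\zeta$ be the set of nonreal $\lambda$ with $\re(\lambda)\geq\zeta|\lambda|$, and define
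\begin{equation}
c(\zeta):=\sup_{\lambda\in\Lambda_\zeta,\ \omega>0}\ \frac{\log|Q_\lambda(1)/Q_\lambda(1+\ii\omega)|}{\log|1+\ii\omega|}.
\label{eq:c}
\end{equation}
We repeatedly use the identity
\begin{equation}
\frac{|Q_\lambda(a(1+\ii\omega))|}{Q_\lambda(a)}=|1+\omega^2\tau^2|,\qquad \tau=\frac{1}{1+\lambda/a},
\label{eq:tau}
\end{equation}
valid for $a>0$.

Applying \eqref{eq:ridge} at $a=1$ to $1/(s^jQ_\lambda^N)$, with $j=j^\star(Q_\lambda^N)$, shows that $j/N$ is at least the quotient in \eqref{eq:c}. Together with Lemma~\ref{lem:index}, this gives
\begin{equation}
c(\zeta)N\leq J(N,\zeta)\leq N.
\label{eq:easy-bounds}
\end{equation}
If $Q_\lambda$ has damping ratio below $1/\sqrt2$, then $\re(\lambda^2)<0$. Thus, $\re(\tau^2)<0$ for small $a$, and \eqref{eq:tau} is less than one for small $\omega>0$. Since $\Lambda_\zeta$ is a cone, it follows that $0<c(\zeta)\leq1$ for $\zeta<1/\sqrt2$.

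We show that the lower bound in \eqref{eq:easy-bounds} is exact up to an additive constant. The saddle-point method used below is standard for proving that high powers of a fixed polynomial have positive coefficients \cite{DeAngelis:03,Bergweiler:15,Michelen:20}. Those results assume a strict form of \eqref{eq:ridge}. Here the factors vary, and equality can occur at the critical exponent $c(\zeta)$. The following lemma controls the points of equality.

Fix $\zeta<1/\sqrt2$ and write $c=c(\zeta)$. Let $\mathcal T$ be the closure of $\{1/(1+\lambda):\lambda\in\Lambda_\zeta\}$. It is compact, the closure adds only real points, and its nonzero elements satisfy $|\tau|\leq1$ and $|\arg\tau|\leq\arccos\zeta$. For $\tau\in\mathcal T$, define
\[
X_\tau(\omega):=\frac c2\log(1+\omega^2)+\log|1+\omega^2\tau^2|.
\]
By \eqref{eq:c} and \eqref{eq:tau}, $X_\tau(\omega)\geq0$ for all real $\omega$.

\begin{lemma}\longthmtitle{Uniform nondegeneracy}
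\label{lem:nondegenerate}
There are $\delta\in(0,\frac12]$ and $\varepsilon,K_1>0$, depending only on $\zeta$, such that for all $\tau\in\mathcal T$ and $N\geq1$,
\begin{gather}
X_\tau(\omega)\geq\varepsilon\omega^2\quad\text{for }|\omega|\leq\delta,
\label{eq:inner}\\
\int_{\mathbb R}\frac{e^{-NX_\tau(\omega)}}{1+\omega^2}\,d\omega\leq\frac{K_1}{\sqrt N}.
\label{eq:outer}
\end{gather}
\end{lemma}

\begin{proof}
The bound on $\arg\tau$ gives $|1+\omega^2\tau^2|\geq\sin(2\arccos\zeta)>0$. Hence, $X_\tau(\omega)$ is jointly smooth and tends to infinity with $|\omega|$, uniformly in $\tau$. We claim that $X_\tau''>0$ at every zero of $X_\tau$.

First consider a zero $\omega_0\neq0$. As a function of $\theta=\omega^2$, $X_\tau$ has derivative
\[
\frac{c}{2(1+\theta)}+\frac{\re(\tau^2)+|\tau|^4\theta}{1+2\re(\tau^2)\theta+|\tau|^4\theta^2}.
\]
This is a nonzero rational function with numerator of degree at most two. If $X_\tau''(\omega_0)=0$, nonnegativity would force $X_\tau$ to vanish to order at least four. The numerator would then have a triple root, which is impossible.

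At the origin, $X_\tau''(0)=c+2\re(\tau^2)\geq0$ for all $\tau\in\mathcal T$. Suppose equality holds for some $\tau$. Then $\tau$ is nonreal, so $\tau=1/(1+\lambda)$ with $\lambda\in\Lambda_\zeta$. Define
\[
U(s):=-c\log s-\log Q_\lambda(s),\qquad \re(s)>0.
\]
For every $a>0$, the point $\tau_a:=1/(1+\lambda/a)$ lies in $\mathcal T$, so
\[
a^2U''(a)=c+2\re(\tau_a^2)\geq0,
\]
with equality at $a=1$. Hence, $U''(1)=U'''(1)=0$ and $U^{(4)}(1)\geq0$. On the other hand,
\begin{align*}
0\leq X_\tau(\omega)&=U(1)-\re U(1+\ii\omega)\\
&=-\tfrac1{24}U^{(4)}(1)\omega^4+O(\omega^6),
\end{align*}
so $U^{(4)}(1)=0$. Thus, $U'(s)-U'(1)$ vanishes to order at least four at $s=1$. It is a nonzero rational function with numerator of degree at most three, a contradiction. This proves the claim.

Since $X_\tau(0)=X_\tau'(0)=0$, the claim and compactness give \eqref{eq:inner}. For \eqref{eq:outer}, choose $R$ such that $X_\tau\geq1$ for $|\omega|\geq R$. That region contributes at most $\pi e^{-N}$. Cover $\mathcal T\times[-R,R]$ by finitely many sets $\mathcal T'\times I$, with $I$ a compact interval, on each of which either $X_\tau\geq\varepsilon'$ or $X_\tau''\geq\varepsilon'$, for a common $\varepsilon'>0$. In the first case, $I$ contributes at most $\pi e^{-\varepsilon'N}$. In the second, $X_\tau(\omega)\geq\varepsilon'(\omega-\omega_\tau)^2/2$ on $I$, where $\omega_\tau$ minimizes $X_\tau$ on $I$. The contribution is then at most $\sqrt{2\pi/(\varepsilon'N)}$.
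\end{proof}

\begin{theorem}\longthmtitle{Sharp damping threshold}
\label{thm:threshold}
Let $N\geq1$.
\begin{enumerate}
\item If $1/\sqrt2\leq\zeta<1$, then $J(N,\zeta)=1$.
\item If $0<\zeta<1/\sqrt2$, then $c(\zeta)>0$ and
\[
c(\zeta)N\leq J(N,\zeta)\leq c(\zeta)N+K(\zeta)
\]
for a constant $K(\zeta)$ independent of $N$.
\item If $0<\zeta<4^{-N}$, then $J(N,\zeta)=N$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case, Corollary~\ref{cor:sector} gives $J\leq1$. For nonreal $\lambda$, the function $t^{1-N}e^{\re(\lambda)t}g[Q_\lambda^N](t)$ differs from a nonzero sinusoid by $o(1)$ as $t\to\infty$. It therefore changes sign, so $J\geq1$.

In the second case, only the upper bound remains. By Lemma~\ref{lem:index}, we may take $\mu=\prod_{l=1}^NQ_{\lambda_l}$ with $\lambda_l\in\Lambda_\zeta$. Choose $b_0\geq2$ with $K_1(1+\delta^2)^{1-b_0/2}\leq1$, and write
\[
j:=\lceil cN+b_0\rceil=cN+b,\qquad b_0\leq b<b_0+1.
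\]
Fix $t>0$. Choose $a>0$ such that
\begin{equation}
at=j+2\sum_{l=1}^N\re(\tau_l),\qquad \tau_l:=\frac1{1+\lambda_l/a}\in\mathcal T.
\label{eq:saddle}
\end{equation}
Such an $a$ exists because the right-hand side is continuous in $a$ and lies in $[j,j+2N]$. Laplace inversion along $s=a(1+\ii\omega)$ gives
\[
g[s^j\mu](t)=\frac{a^{1-j}e^{at}}{2\pi\mu(a)}\int_{\mathbb R}P(\omega)\,d\omega,
\]
where
\[
P(\omega):=\frac{e^{\ii at\omega}}{(1+\ii\omega)^j\prod_{l}(1+\ii\omega\tau_l)(1+\ii\omega\bar\tau_l)}.
\]
Since $P(-\omega)=\overline{P(\omega)}$, its integrals over symmetric sets are real. By the arithmetic--geometric mean inequality,
\[
|P(\omega)|=\frac{e^{-\sum_lX_{\tau_l}(\omega)}}{(1+\omega^2)^{b/2}}
\leq\frac1N\sum_{l=1}^N\frac{e^{-NX_{\tau_l}(\omega)}}{(1+\omega^2)^{b/2}}.
\]
Hence, \eqref{eq:outer} and the choice of $b_0$ yield
\begin{equation}
\sqrt N\int_{|\omega|>\delta}|P(\omega)|\,d\omega\leq1.
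\label{eq:tail}
\end{equation}

For $|\omega|\leq\delta$, condition \eqref{eq:saddle} cancels the linear term of $\log P$. Since $|\tau_l|\leq1$,
\[
\log P(\omega)=-V\omega^2+O\big((j+2N)|\omega|^3\big)
\]
with an absolute implied constant, where $V:=\frac j2+\sum_l\re(\tau_l^2)$. By \eqref{eq:inner} and $c\leq1$, we have $\varepsilon N\leq V\leq(3N+b)/2$. Substitute $\omega=\varpi/\sqrt N$. Both $|P|$ and $e^{-V\varpi^2/N}$ are at most $e^{-\varepsilon\varpi^2}$ on the integration range, and their difference $P-e^{-V\varpi^2/N}$ is $O(N^{-1/2})$ for bounded $\varpi$. Therefore,
\[
\sqrt N\int_{-\delta}^{\delta}P\,d\omega=\sqrt{\frac{\pi N}{V}}+o(1)\geq\sqrt{\frac{2\pi}3}+o(1)
\]
as $N\to\infty$, uniformly in $t$ and the $\lambda_l$. Since $\sqrt{2\pi/3}>1$, \eqref{eq:tail} gives $g[s^j\mu]>0$ for all $N\geq N_0(\zeta)$. For $N<N_0$, use $J\leq N$. The bound holds with $K:=\max\{b_0+1,N_0\}$.

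In the third case, take $\omega=\sqrt{\zeta^{-2}-1}$ and $\lambda=1+\ii\omega$ in \eqref{eq:c}. Then $|1+\ii\omega|=1/\zeta$, $Q_\lambda(1)\geq\zeta^{-2}$, and $|Q_\lambda(1+\ii\omega)|=4/\zeta$. Thus,
\[
c(\zeta)\geq1-\frac{\log4}{\log(1/\zeta)}>1-\frac1N,
\]
and \eqref{eq:easy-bounds} gives $J=N$.
\end{proof}

In particular, every HOCBF-detectable constraint with $r\geq3k/2$ is barrier-observable. By the third case, the factor $3/2$ cannot be lowered without information on the damping.

\subsection{Order Limit for Nonlinear Dynamic Filters}

This subsection shows that the threshold persists beyond the linear condition \eqref{eq:barrier}. Let $u$ be scalar, and consider filters of order $\nu\geq0$ with state $\eta\in\mathbb R^\nu$,
\begin{equation}
\dot\eta=F(\eta,y,u),\qquad v:=Du+\Psi(\eta,y)\geq0,
\label{eq:general-filter}
\end{equation}
where $F$ and $\Psi$ are continuously differentiable. Solving for $u$ gives a system with state $(x,\eta)$ and input $v$.

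\begin{definition}\longthmtitle{Regular safety filter}
\label{def:regular}
The filter \eqref{eq:general-filter} is a \emph{regular safety filter} if:
\begin{enumerate}
\item for $v\equiv0$, the system has an equilibrium with $h=0$ and a Hurwitz Jacobian;
\item from some initial condition in its region of attraction, every piecewise continuous $v\geq0$ keeps $h\geq0$ as long as the solution exists.
\end{enumerate}
\end{definition}

No observer structure is assumed, and safety is required from only one initial condition.

\begin{theorem}\longthmtitle{Filter-order limit}
\label{thm:order}
Let \eqref{eq:system} have a single input.
\begin{enumerate}
\item If $r=n$ and $\ker(C)=\mathcal U(C)$, a regular safety filter of order zero exists if and only if $h$ is barrier-observable.
\item For every $\zeta\in(0,1/\sqrt2)$ there is $c_1(\zeta)>0$ with the following property. If $Q_\lambda$ has damping ratio $\zeta$ and $Q_\lambda^N\mid\mu$, then every regular safety filter satisfies
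\begin{equation}
2\nu+(n-r)+(n-2N)\geq c_1(\zeta)N.
\label{eq:order}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Take a regular safety filter, and let $H$ be the transfer function from $v$ to $h$ of its linearization at the equilibrium. Fix a piecewise continuous $v_0\geq0$ on a compact interval and a small $\epsilon>0$. From the initial condition in Definition~\ref{def:regular}, apply $v=0$ until time $T$ and then apply $\epsilon v_0$. Letting $T\to\infty$, continuous dependence shows that the response to $\epsilon v_0$ from the equilibrium has $h\geq0$. Dividing by $\epsilon$ and letting $\epsilon\to0$ shows that the response of $H$ to $v_0$ is nonnegative. Hence, $H$ has a nonnegative impulse response.

The derivatives of $h$ up to order $r-1$ depend only on $x$, and $h^{(r)}=f^\top A^rx-\Psi(\eta,Cx)+v$. Thus, $H=\beta/p$, where $p$ is the Hurwitz characteristic polynomial of the Jacobian, $\deg(p)=n+\nu$, and $\beta$ is monic of degree $n+\nu-r$. For $w\in\mathcal U(C)$ we have $Cw=0$, so the Jacobian maps $(w,0)$ to $(Aw,0)$. Therefore, $\mu\mid p$.

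If $\nu=0$ and $r=n$, then $\beta=1$, and $p$ is a valid multiple of $\mu$ by Proposition~\ref{prop:valid}. Conversely, let $\phi$ be a valid multiple of $\mu$, and write $z=Ey$. Since $r=n$, $\xi$ is a change of coordinates, in which the dynamics for $v=0$ are $\phi(d/dt)h=0$. Hence, $\Psi=Ey+d\phi(0)$ defines a regular safety filter. This proves the first claim.

For the second, write $p=Q_\lambda^Nq$ and rescale time so that $|\lambda|=1$. By the observation following \eqref{eq:easy-bounds}, there are $\gamma=1+\ii\omega$, a compact interval $I\subset(0,\infty)$ of positive length, and $\varepsilon_1>0$, all depending only on $\zeta$, such that
\[
\log|Q_\lambda(a)/Q_\lambda(\gamma a)|\geq\varepsilon_1,\qquad a\in I.
\]
For $s\in\mathbb C$, define
\[
W(s):=\frac1{|I|}\int_I\log\left|\frac{\gamma a-s}{a-s}\right|da.
\]
This function is bounded. For large $|s|$, the integrand tends to zero uniformly. For bounded $s$, both $|\gamma a-s|$ and $|a-s|$ are bounded above and are at least $|a-\re(s)|$, whose logarithm is integrable with a uniform bound. Let $K_2>0$ satisfy $|W|\leq K_2$.

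By \eqref{eq:ridge}, $\log|H(\gamma a)/H(a)|\leq0$. Factoring $\beta$ and $q$ and averaging over $I$ gives
\[
0\geq\varepsilon_1N-K_2\big(\deg(\beta)+\deg(q)\big).
\]
Since $\deg(q)=n+\nu-2N$, this is \eqref{eq:order} with $c_1=\varepsilon_1/K_2$.
\end{proof}

\section{Leader--Follower Chain Example}
\label{sec:example}

This section applies the results to a velocity-commanded leader with $N$ unmeasured followers. Their positions, relative to the desired spacing, obey
\[
\dot p_0=u,\qquad
\ddot p_l+2\zeta_l\omega_l\dot p_l=\omega_l^2(p_{l-1}-p_l),
\]
where $l=1,\ldots,N$, $\omega_l>0$, and $0<\zeta_l<1$. Only $y=p_0$ is measured, and the last follower must satisfy $h=p_N\geq0$.

Here $n=r=2N+1$ and $\mathcal U(C)=\ker(C)$. Since $\xi$ is injective, every follower mode affects $h$, so
\[
\mu(s)=\prod_{l=1}^N(s^2+2\zeta_l\omega_ls+\omega_l^2).
\]
There is one spare gain. No root of $\mu$ is real, so the design of \cite[Thm.~5]{MMA:26} needs an observer of order $2N$ for every choice of HOCBF gains. In contrast, $\mu(d/dt)h=(\prod_l\omega_l^2)\,y$, and the polynomial $\phi_\alpha=(s+\alpha)\mu$ gives the static filter
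\begin{equation}
u=\max\{u_{\rm nom},\,-\alpha y\}.
\label{eq:chain-filter}
\end{equation}

If every $\zeta_l\geq1/\sqrt2$, then $\phi_\alpha$ is valid for small $\alpha>0$. If the inequalities are strict, Corollary~\ref{cor:sector} allows any
\[
0<\alpha\leq\min_l\ \omega_l\Big(\zeta_l-\sqrt{1-\zeta_l^2}\Big).
\]
From rest with $p_0=\cdots=p_N\geq0$, the filter \eqref{eq:chain-filter} then keeps $p_N\geq0$ for every nominal input. The design uses neither the number of followers nor their exact parameters.

For $\zeta_l=0.8$ and $\omega_l=1$, this permits $\alpha=0.2$ for every $N$. No larger gain works for all $N$. Indeed, for $0.2<\alpha<0.8$, the roots of $\mu(s-\alpha)$ have damping ratio below $1/\sqrt2$, so $1/(s\mu(s-\alpha))$ violates \eqref{eq:ridge} for large $N$. Larger gains are excluded by the last claim of Theorem~\ref{thm:observability}.

For $\zeta_l=0.6$ and $\omega_l=1$, each pair contributes $1/24$ to \eqref{eq:damping-bound}. Hence, \eqref{eq:chain-filter} with small $\alpha$ still works for $N\leq12$. However, $H=1/(s\mu)$ satisfies
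\[
\frac{|H(0.04+0.48\ii)|}{H(0.04)}=\frac{(41/40)^N}{\sqrt{145}},
\]
which exceeds one for $N\geq101$. By \eqref{eq:ridge} and Theorems~\ref{thm:observability} and~\ref{thm:order}, such a chain has no static regular safety filter, linear or nonlinear.

More generally, for identical followers with $\zeta<1/\sqrt2$, \eqref{eq:order} reads $2\nu+1\geq c_1(\zeta)N$. Order $2N$ is attained by the filter of \cite{MMA:26} with zero margin and zero initial estimation error. The least order of a regular safety filter is therefore $\Theta(N)$ as $N\to\infty$ when $\zeta<1/\sqrt2$, and zero for every $N$ when $\zeta\geq1/\sqrt2$.

\section{Conclusion}

Complex gains allow a barrier condition to cancel stable unobservable oscillations, and the positivity index gives the exact number of spare gains required. In the worst case, this number is one at or above damping ratio $1/\sqrt2$ and grows linearly, at rate $c(\zeta)$, below it. For a chain of identical followers, the same threshold separates static regular safety filters from those whose order grows with the chain. We have not determined the best values of $K(\zeta)$ and $c_1(\zeta)$, and the order bound does not cover nonsmooth filters. Input bounds and the joint feasibility of several constraints also remain to be studied.

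\end{document}
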